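# LIMIT LAWS FOR STATISTICS BASED ON THE LEAST-ENERGY MAJORANTS OF EMPIRICAL COPULAS

Claude

*Autonomous unpublished manuscript*

Let $T_n$ be the largest standardized linear rank statistic with supermodular scores, for a bivariate sample with independent continuous coordinates. It is shown that $(T_n^2-2\kappa\log^2n-2\log n\log\log n)/\log n$ converges in law to the sum of a normal variable and an independent stable variable of index one. For the analogous interaction statistic in three or more dimensions, only the stable part remains. Under the same null hypothesis, the bivariate likelihood ratio statistic against total positivity is $(2\kappa+o_p(1))\log^2n$. Its version for $k\times k$ tables of sample quantiles is asymptotically normal if $k\to\infty$ and $k^2\log^7k\le n$. The constant $\kappa>0$ is characterized by a Gaussian obstacle problem, but is not evaluated.

*Key words and phrases.* Empirical copula, rank tests of independence, total positivity, obstacle problem, stable law, statistical dimension.

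## 1. Introduction.

The two-sample test of Behnen (1975) maximizes a standardized linear rank statistic over all monotone scores. Groeneboom and Pyke (1983) found its null distribution: the squared statistic is asymptotically normal, with centering $\log n$ and variance $3\log n$. Their proof rests on the combinatorics of convex minorants, which goes back to Sparre Andersen (1954). Cao and Bickel (2020) obtained a normal limit for a test of independence that fits monotone scores in one of the two variables.

For the hypothesis of independence, the full counterpart of Behnen's class consists of the supermodular scores. These give the linear rank statistics that increase with concordance (cf. Tchen, 1980), among them the coefficients of Spearman, Gini and Blomqvist. Let $R_1,\dots,R_n\in\{1,\dots,n\}^d$ be the rank vectors of a sample whose $d\ge2$ coordinates are independent and continuously distributed. Let $\mathcal M$ be the cone of arrays $a$ on $\{1,\dots,n\}^d$ whose $d$-fold mixed differences are nonnegative and whose sums along all axis-parallel lines vanish. Writing $\operatorname{av}$ for the average of an array, set

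$$T_n=\max\Big\{n^{-1/2}\sum_{i=1}^n a(R_i):\ a\in\mathcal M,\ \operatorname{av}a^2\le1\Big\}.\tag{1.1}$$

For $d=2$ the condition on sums merely centers the scores. If the second variable is split into two groups, one recovers Behnen's statistic.

The same cone governs the likelihood ratio test of independence against total positivity of order two (TP$_2$), that is, against nonnegative local log odds ratios. For a contingency table of fixed size the limit law is a mixture of chi-squares (Shapiro, 1988; Dardanoni and Forcina, 1998). By Goldstein, Nourdin and Peccati (2017), such mixtures become normal as their means diverge. That result gives neither the growth of the mean nor any information about ungrouped data. Estimation under these constraints is treated by Hütter et al. (2020) and Mösching and Dümbgen (2024). For the related cone of entirely monotone arrays of side $k$, Fang, Guntuboyina and Sen (2021) bound the mean by a multiple of $(\log k)^{3d/2}$ times a power of $\log\log k$.

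The main result of this paper, Theorem 5.1, is the limit law of $T_n^2$ for every fixed $d\ge2$. It is never normal. The bulk of the sample contributes normal fluctuations of order $(\log n)^{d/2}$, while observations near the corners contribute stable fluctuations of order $(\log n)^{d-1}$. In the plane both survive. Section 6 shows that the bivariate likelihood ratio statistic has the same leading term, and that it is asymptotically normal when sparse corner cells are excluded. Section 3 gives the sharp asymptotics $\kappa_d(\log k)^d$ for the entirely monotone cone when $d\ge2$.

In Section 2 the convex minorant is replaced by the solution of an obstacle problem, and this solution is shown to depend only locally on the obstacle. Gaussian and Poisson obstacles are treated in Sections 3 and 4, and ranks in Section 5. Majorants of least norm occur in Hashorva's (2010) work on the Brownian pillow, and the exponential weights of Section 2 are in the spirit of Combes and Thomas (1973). Einmahl (1996) showed that corner observations govern the supremum of the standardized multivariate empirical process.

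## 2. The representation as an obstacle problem.

Write $N=\log n$, let $|x|$ be the $\ell_1$-norm on $\mathbb R^d$, and let $Q_z=z+(0,1]^d$ for $z\in\mathbb Z^d$. The positive constants $c,C$ do not depend on $n$ or on position, and may change from line to line. Let $P$ be the law of $d$ independent standard logistic variables, and put

$$\psi_x(y)=\prod_{k=1}^d\big(e^{x_k/2}1\{y_k>x_k\}-e^{-x_k/2}1\{y_k\le x_k\}\big),\qquad K(x,y)=e^{-|x-y|/2}.$$

Each factor is a standardized indicator, so $\int\psi_x\,dP=0$ and $\int\psi_x\psi_{x'}\,dP=K(x,x')$. If $s_k=1$ for $y_k>x_k$ and $s_k=-1$ otherwise, then

$$\psi_x(y)=s_1\cdots s_d\,e^{s\cdot y/2}K(x,y).\tag{2.1}$$

The function $K$ is the reproducing kernel of the Hilbert space $\mathcal H$ with inner product

$$\langle f,g\rangle=\int\sum_{\alpha\in\{0,1\}^d}4^{|\alpha|-d}\,\partial^\alpha f\,\partial^\alpha g\,dy.\tag{2.2}$$

Indeed, $\mathcal H$ is a tensor power of the space with squared norm $\int(f'^2+f^2/4)$.

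Call $b:\mathbb R^d\to\mathbb R$ an *obstacle* if $\sum_z\sup_{Q_z}|b|<\infty$. Fix a smooth $\chi\ge0$ of compact support with $\chi\ge1$ on $Q_0$. A combination of translates of $\chi$ majorizes $b$, so the closed convex set $\{h\in\mathcal H:h\ge b\}$ has an element $h_b$ of least norm. Its *energy* is $\mathcal E(b)=\|h_b\|^2$.

**LEMMA 2.1.** *For every obstacle, $h_b\ge0$ and*

$$\mathcal E(b)=\sup_\mu\Big\{2\int b\,d\mu-\iint K\,d\mu\,d\mu\Big\},\tag{2.3}$$

*where $\mu$ ranges over finitely supported nonnegative measures on $\{b>0\}$. If this set is finite, a maximizer exists, and it satisfies $h_b=\int K(\cdot,x)\,d\mu(x)$ and $\int b\,d\mu=\mathcal E(b)$.*

PROOF. Impose $h\ge b$ only on a finite set $F$. By the Kuhn–Tucker conditions, the minimizer is $h_F=\int K(\cdot,x)\,d\mu$ with $\mu\ge0$, and $\|h_F\|^2=\int b\,d\mu$ is the maximum of the expression in (2.3) over nonnegative measures on $F$. Since $K>0$, mass on $\{b\le0\}$ only lowers that expression. For $F\subset F'$,

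$$\|h_{F'}-h_F\|^2\le\|h_{F'}\|^2-\|h_F\|^2,$$

and the norms are bounded by $\|h_b\|$. Thus the net $(h_F)$ converges, also pointwise. Its limit majorizes $b$ and hence equals $h_b$. □

Let $\mathbb G_n=\{\operatorname{logit}(i/n):1\le i<n\}^d$ be the set of *cut points*. For $x\in\mathbb G_n$ define the array $a_x(j)=\psi_x(\operatorname{logit}(j/n))$, where $\operatorname{logit}1=\infty$. Put

$$b^*(x)=n^{-1/2}\sum_i a_x(R_i)\quad(x\in\mathbb G_n),\qquad b^*=0\ \text{ elsewhere}.$$

**THEOREM 2.1.** $T_n^2=\mathcal E(b^*)$.

PROOF. The $a_x$ form a basis of the arrays with vanishing line sums. The coefficient of $a_x$ is a positive multiple of the mixed difference at $x$, so the $a_x$ generate $\mathcal M$. Also $\operatorname{av}(a_xa_{x'})=K(x,x')$. By homogeneity,

$$T_n^2=\sup_{a\in\mathcal M}\Big\{2n^{-1/2}\sum_i a(R_i)-\operatorname{av}a^2\Big\},$$

which is (2.3). □

We next localize the energy. Let $\omega_x(y)=e^{-2\gamma|y-x|}$, and let $\langle f,g\rangle_x$ be (2.2) with the weight $\omega_x$ inserted. Since $|\partial^\alpha\omega_x|\le(2\gamma)^{|\alpha|}\omega_x$, Leibniz's rule allows us to fix $\gamma=\gamma(d)\in(0,1/4]$ such that

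$$|\langle f,\omega_xg\rangle-\langle f,g\rangle_x|\le\tfrac12\|f\|_x\|g\|_x.\tag{2.4}$$

Define

$$e_x(b)=\gamma^d\|h_b\|_x^2,\qquad [b]_x=\sum_ze^{-\gamma|z-x|}\sup_{Q_z}|b|.$$

Then $\mathcal E(b)=\int e_x(b)\,dx$ and $[b]_{x'}\le e^{\gamma|x-x'|}[b]_x$.

**LEMMA 2.2.** *Let $b,b'$ be obstacles. Let $\Delta_z\ge0$ be summable, with $h_b+\Delta_z\ge b'$ and $h_{b'}+\Delta_z\ge b$ on $Q_z$, and put $\Delta(x)=\sum_ze^{-\gamma|z-x|}\Delta_z$. Then $\|h_b\|_x\le C[b]_x$ and*

$$|e_x(b)-e_x(b')|\le C([b]_x+[b']_x)^{3/2}\Delta(x)^{1/2}.\tag{2.5}$$

*One may always take $\Delta(x)=[b-b']_x$. Moreover,*

$$|h_b(x)-h_b(x')|\le C_M|x-x'|^{1/2}[b]_x\qquad\text{if }|x-x'|\le M.\tag{2.6}$$

PROOF. Write $h=h_b$, $h'=h_{b'}$ and $\varphi=\sum_z\Delta_z\chi(\cdot-z)$, so that $\|\varphi\|_x\le C\Delta(x)$. The function $(1-\omega_x)h+\omega_x(h'+\varphi)$ majorizes $b$. Minimality of $h$ gives

$$\langle h,\omega_x(h'+\varphi-h)\rangle\ge0.$$

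Adding the corresponding inequality for $h'$ and using (2.4), we obtain

$$\tfrac12\|h-h'\|_x^2\le\langle h-h',\omega_x(h-h')\rangle\le\langle h+h',\omega_x\varphi\rangle\le\tfrac32\|h+h'\|_x\|\varphi\|_x.$$

The choice $b'=0$ gives $\|h\|_x\le C[b]_x$, and (2.5) follows. For (2.6), multiply $h$ by a smooth cutoff equal to one within distance $M$ of $x$, and use $\|K(\cdot,x)-K(\cdot,x')\|^2\le|x-x'|$. □

## 3. Energy of a Gaussian obstacle.

For an additive set function $\zeta$ on boxes, write

$$\hat\zeta(x)=\int\psi_x\,d\zeta,\qquad |\zeta|_y=e^{|y|/2}\sup\{|\zeta(I)|:I\subset Q_y\text{ a box}\}.$$

Each cube splits into at most $2^d$ boxes on which $\psi_x$ is constant. Hence, by (2.1),

$$\sup_{Q_z}|\hat\zeta|\le C\sum_yK(z,y)|\zeta|_y,\qquad[\hat\zeta]_x\le C\sum_ye^{-\gamma|y-x|}|\zeta|_y.\tag{3.1}$$

A superscript $x,\ell$ on a field will mean that the underlying set function is restricted to $x+(-\ell,\ell]^d$.

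Let $W$ be Gaussian white noise with control measure $P$. Then $\xi=\hat W$ is the stationary Gaussian field with covariance $K$. Put $\xi_G=\xi1_G$. Since $P(Q_y)\asymp e^{-|y|}$, every moment of $|W|_y$ is bounded in $y$. Therefore, for each $q$,

$$\|[\xi]_x\|_{L^q}\le C_q,\qquad\|[\xi-\xi^{x,\ell}]_x\|_{L^q}\le C_qe^{-c\ell}.\tag{3.2}$$

Let $A$ be a compact convex set with nonempty interior. We say that sets $G_L$ *fill* $LA$ if, with constants independent of $L$, they lie within distance $C$ of $LA$ and

$$\operatorname{dist}(x,G_L)\le Ce^{-c\operatorname{dist}(x,\partial LA)}\qquad(x\in LA).$$

**THEOREM 3.1.** *There are finite constants $\kappa_d\ge4^{-d}/2$ and $\sigma_d^2\ge2\kappa_d$ with the following property. If $G_L$ fill $LA$, then as $L\to\infty$,*

$$E\,\mathcal E(\xi_{G_L})=\kappa_d\operatorname{vol}(LA)+O(L^{d-1}),\qquad\operatorname{var}\mathcal E(\xi_{G_L})\sim\sigma_d^2\operatorname{vol}(LA),$$

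*and the standardized energy is asymptotically $N(0,1)$.*

PROOF. By (2.5), (3.2) and Hölder's inequality, for bounded $G,G'$,

$$\|e_x(\xi_G)-e_x(\xi_{G'})\|_{L^2}\le Ce^{-c\operatorname{dist}(x,G\triangle G')}.$$

Thus $e_x(\xi_G)$ has an $L^2$-limit $e_x^\infty$ as $G$ runs through boxes increasing to $\mathbb R^d$, and this limit is stationary in $x$. In the same way, replacing $\xi$ by $\xi^{x,\ell}$ changes $e_x(\xi_G)$ or $e_x^\infty$ by at most $Ce^{-c\ell}$ in $L^2$. These approximations are independent at points more than $2\ell$ apart in the maximum norm, so covariances decay exponentially. Define

$$\kappa_d=Ee_0^\infty,\qquad\sigma_d^2=\int\operatorname{cov}(e_0^\infty,e_x^\infty)\,dx.$$

Now compare $\xi_G$ with $\xi_{G\cup LA}$, where $G=G_L$. Every point of $Q_z\cap LA$ is within $\varepsilon_z=Ce^{-c\operatorname{dist}(z,\partial LA)}$ of $G$. By (2.6), on cubes meeting $LA$ we may take $\Delta_z$ to be $C\varepsilon_z^{1/2}[\xi]_z$ plus the modulus of continuity of $\xi$ near $Q_z$ at distance $\varepsilon_z$. On other cubes we take $\Delta_z=0$. Every $L^q$-norm of $\Delta_z$ is $O(\varepsilon_z^{1/4})$. It follows that

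$$\|e_x(\xi_G)-1_{LA}(x)e_x^\infty\|_{L^2}\le Ce^{-c\operatorname{dist}(x,\partial LA)}.\tag{3.3}$$

Integration gives the assertion about the mean.

Suppose that a field $f_x$ admits finite-range approximations at the above exponential rate and that $\|f_x\|_{L^2}\le\epsilon(x)\le C$. Taking the geometric mean of the two resulting covariance bounds gives

$$\operatorname{var}\int f_x\,dx\le C\int\epsilon(x)^{1/2}dx.$$

Consequently $\mathcal E(\xi_G)-\int_{LA}e_x^\infty dx$ has variance $O(L^{d-1})$, which proves the assertion about the variance.

Since $\mathcal E(\xi_{LA})\ge4^{-d}\int_{LA}(\xi^+)^2$, we have $\kappa_d\ge4^{-d}/2$. For finite $G$, (2.3) is the squared length of the projection of a standard normal vector on a polyhedral cone. Its law is a mixture of chi-squares (Shapiro, 1988), so its variance is at least twice its mean. Taking finite $G_L$ gives $\sigma_d^2\ge2\kappa_d$.

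Finally, the same variance bound shows that $\int_{LA}\{e_x^\infty-e_x(\xi^{x,\ell})\}dx$ has variance at most $Ce^{-c\ell}L^d$. For fixed large $\ell$, the integral of $e_x(\xi^{x,\ell})$ over $LA$ is a sum of $O(L^d)$ variables with finite range of dependence and bounded third moments, and its variance is of order $L^d$. Such sums are asymptotically normal (see, e.g., Chen and Shao, 2004). Let $\ell\to\infty$. □

The *statistical dimension* of a cone is the mean squared length of the projection of a standard normal vector on it. An array on $\{1,\dots,k\}^d$ is *entirely monotone*, up to reversal of the axes, if it is a constant plus a nonnegative combination of indicators of boxes $\prod_i[1,j_i]$.

**COROLLARY 3.1.** *The cone of supermodular $k\times k$ matrices has statistical dimension $2k-1+4\kappa_2\log^2k+O(\log k)$. For fixed $d\ge2$, the cone of entirely monotone arrays has statistical dimension $\kappa_d\log^dk+O(\log^{d-1}k)$.*

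PROOF. The first cone is the orthogonal sum of the additive matrices and $\mathcal M$, and $\mathbb G_k$ fills $[-\log k,\log k]^2$.

For the second, index the normalized indicators by $x_i=\log(k/j_i)$. Their Gram matrix is $K$, and the index set $G$ fills $[0,\log k]^d$. The squared projection is given by (2.3) for $\xi$ and measures on $G$, except that the mass at $0$ may have either sign. It is therefore at least $\mathcal E(\xi_G)$. It is at most $\|h\|^2$ whenever $h\ge\xi$ on $G$ and $h(0)=\xi(0)$.

Put $g(r)=\sup_{|x|_\infty\le r}|\xi(x)-\xi(0)|$. Dudley's bound gives $Eg(r)^2\le Cr$. Let $\tilde g$ be the even piecewise linear function with $\tilde g(0)=0$ and $\tilde g(2^{-j})=g(2^{1-j})$ for $0\le j\le\lceil\log_2k\rceil$. Then $\tilde g\ge g$ on $[1/k,1]$ and $E\int_0^1\tilde g'^2=O(\log k)$. Take a smooth $0\le\chi_0\le1$ supported in $[-1,1]^d$ with $\chi_0(0)=1$. The function

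$$h=\chi_0\Big(\xi(0)+\sum_i\tilde g(x_i)\Big)+(1-\chi_0)h_{\xi_G}$$

meets both requirements, and $E\|h\|^2\le E\,\mathcal E(\xi_G)+O(\log k)$ by Lemma 2.2. □

## 4. The Poisson limit theorem.

From now on $d\ge2$. Let $\Pi$ be a Poisson process with intensity $nP$, and put

$$\zeta=n^{-1/2}(\Pi-nP),\qquad b=\hat\zeta=\sum_{p\in\Pi}b_p,\qquad b_p(x)=n^{-1/2}\psi_x(p).$$

Further, let

$$t(x)=|x|-N,\quad\lambda(x)=e^{-t(x)},\quad D=\{t\le0\},\quad v_n=\operatorname{vol}D=\frac{(2N)^d}{d!},\quad m_n=\frac{(2N)^{d-1}}{(d-1)!}.$$

The expected number of points in $Q_y$ is of order $\lambda(y)$. Thus the sample is dense inside $D$ and sparse outside.

For a box $I$ with $m=nP(I)$, and $q\ge2$, symmetrization and Doob's inequality in each coordinate give

$$E\sup_{I'\subset I}|\Pi(I')-nP(I')|^q\le C_q(m^{q/2}+m),\tag{4.1}$$

the supremum being over boxes. The same bound holds for a sample of fixed size $n$. In particular,

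$$\||\zeta|_y\|_{L^q}\le C_q(1+\lambda(y)^{1/q-1/2}).\tag{4.2}$$

**LEMMA 4.1.** *One can construct $W$ jointly with $\Pi$ so that the restrictions of $(\Pi,W)$ to different cubes are independent, $W$ is independent of the points outside $D$, and*

$$\|[b-\xi]_x\|_{L^2}\le C\lambda(x)^{-c}\qquad(x\in D).\tag{4.3}$$

PROOF. On cubes not contained in $D$, or with $m=nP(Q_y)<1$, take $W$ independent of $\Pi$. In any other cube, divide each side into $M=\lfloor m^{1/(8d)}\rfloor$ parts of equal probability. By Skorokhod embedding, each of the $M^d$ centered cell counts can be coupled with the corresponding value of $n^{1/2}W$ with $L^2$-error $O(m^{1/4})$. Complete $W$ conditionally on these values.

The maximal error over unions of cells is $O(m^{3/8})$ in $L^2$. Any box differs from a union of cells by at most $2d$ boxes, each contained in one of $dM$ slabs. By (4.1) with $q=4$ and its Gaussian analogue, the largest discrepancy within a slab has $L^4$-norm $O(M^{1/4}(m/M)^{1/2})$. Hence $\||\zeta-W|_y\|_{L^2}\le C\min(1,\lambda(y)^{-c})$ for all $y$. Now apply (3.1). □

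The local energy $e_x(b)$ has a heavy tail, caused by single points outside $D$. We subtract their individual energies and set

$$Y_n=\sum_{p\in\Pi\setminus D}\mathcal E(b_p),\qquad\tilde e_x=e_x(b)-\sum_{p\in\Pi\setminus D}e_x(b_p),\qquad r_x=\tilde e_x-e_x(\xi_D).$$

This gives the exact decomposition

$$\mathcal E(b)=Y_n+\mathcal E(\xi_D)+\int r_x\,dx,\tag{4.4}$$

whose first two terms are independent. Define $\tilde e_x^\ell$ and $r_x^\ell$ in the same way, using $b^{x,\ell}$, $\xi^{x,\ell}$ and only the points in $x+(-\ell,\ell]^d$.

**LEMMA 4.2.** *The variables $\tilde e_x,\tilde e_x^\ell,r_x,r_x^\ell$ are bounded in $L^{7/6}$, uniformly in $n,x,\ell$. Moreover,*

$$E|r_x|\le Ce^{-c|t(x)|},\qquad E|\tilde e_x-\tilde e_x^\ell|+E|r_x-r_x^\ell|\le Ce^{-c\ell}.$$

PROOF. Fix $x$, and write $t=t(x)$. Let $B=[\sum_{p\in\Pi\cap D}b_p]_x$. For $p\in\Pi\setminus D$ put $w_p=[b_p]_x$, and let

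$$S=\sum_pw_p,\qquad V=\sum_{p\ne p'}w_pw_{p'}.$$

Apply (3.1) to the set function $n^{-1/2}(\Pi|_D-nP)$. Its norm $|\cdot|_y$ has bounded moments on cubes meeting $D$, and is at most $C\lambda(y)^{1/2}$ on the others. Thus $\|B\|_{L^q}\le C_qe^{-ct^+}$.

By (2.1), $w_p\le C\lambda(p)^{-1/2}e^{-\gamma|p-x|}$. A cube $Q_y$ not contained in $D$ therefore contributes at most $C\lambda(y)^{4/7-1/2}e^{-\gamma|y-x|}$ to $\|S\|_{L^{7/4}}$. Hence $\|S\|_{L^{7/4}}\le Ce^{-c|t|}$. Split the points into two classes by tossing fair coins. The corresponding sums $S_1,S_2$ are independent, and $V=4E(S_1S_2\mid\Pi)$. Consequently $\|V\|_{L^{7/4}}\le4\|S\|_{L^{7/4}}^2$.

Let $p^*$ maximize $w_p$, and let $w^*$ be the maximum. If there are no points outside $D$, take $b_{p^*}=0$ and $w^*=0$. Compare $b$ with $b_{p^*}$ by (2.5), and note that $\sum_{p\ne p^*}e_x(b_p)\le C(S-w^*)^2$. Since $S(S-w^*)\le V$,

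$$|\tilde e_x|\le C(S+B)^{3/2}(S+B-w^*)^{1/2}\le C(S+B)(V+2SB+B^2)^{1/2}.$$

The variables $S$ and $B$ are independent. Hölder's inequality, with $4/7+2/7=6/7$, yields $\|\tilde e_x\|_{L^{7/6}}\le Ce^{-ct^+}$. The same proof applies to $\tilde e_x^\ell$, and the Gaussian terms obey the same bound by Lemma 2.2. This proves the first assertion, and the bound on $E|r_x|$ for $t\ge0$.

For $t<0$, use

$$|r_x|\le C([b]_x+[\xi_D]_x)^{3/2}[b-\xi_D]_x^{1/2}+CS^2.$$

By (4.3) this gives $E|r_x|^{1/2}\le Ce^{-c|t|}$. Now interpolate:

$$E|r|\le(E|r|^{1/2})^{1/4}(E|r|^{7/6})^{3/4}.$$

Finally, $[b-b^{x,\ell}]_x$, $[\xi-\xi^{x,\ell}]_x$ and the sum of the omitted $w_p$ all have expectation $O(e^{-c\ell})$. Another use of (2.5) and the same interpolation completes the proof. □

**LEMMA 4.3.** *We have $\int(r_x-Er_x)\,dx=o_p(m_n)$. There is a real constant $\beta_d$ such that*

$$\int E\tilde e_x\,dx=\kappa_dv_n+\beta_dm_n+o(m_n).$$

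PROOF. By Lemma 4.2, replacing $\int r_x\,dx$ by $\int_{|t(x)|\le\ell}r_x^\ell\,dx$ causes an $L^1$-error of at most $C\ell e^{-c\ell}m_n$. For fixed $\ell$ the new integrand is uniformly integrable and has finite range of dependence, and the domain has volume $O(m_n)$. Truncation and Chebyshev's inequality show that the centered integral is $o_p(m_n)$. Let $\ell\to\infty$.

By Lemma 4.2 and (3.3),

$$|E\tilde e_x-\kappa_d1_D(x)|\le Ce^{-c|t(x)|}.\tag{4.5}$$

Write $x=(N+t)u$ with $|u|=1$. The volume element is proportional to $(N+t)^{d-1}dt\,du$. By (4.5) and dominated convergence, it suffices to show that $E\tilde e_x$ converges for each fixed $t$ and each fixed $u$ with no zero coordinate. By Lemma 4.2, it suffices in turn that $\tilde e_x^\ell$ converge in law for each $\ell$.

Let $s$ be the sign vector of $u$, and move the origin to $x$. On $(-\ell,\ell]^d$ the intensity of $\Pi$ converges uniformly to $e^{-t-s\cdot y}$. For large $n$, the part of this box outside $D$ is $\{s\cdot y>-t\}$. We may couple the point configurations so that they equal the limiting one with probability tending to one.

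For a sign vector $s'$, the factor $n^{-1/2}e^{s'\cdot x/2}$ arising from (2.1) equals $e^{t/2}$ if $s'=s$, and tends to zero otherwise. Hence the translates of $b^{x,\ell}$ and of the relevant $b_p$ converge in probability in the norm $[\cdot]_0$. The obstacle problem commutes with translations, so (2.5) gives the required convergence. □

Let $\mathcal L$ be the totally skewed stable variable of index one with

$$Ee^{i\theta\mathcal L}=\exp\int_0^\infty\big(e^{i\theta v}-1-i\theta v1\{v\le1\}\big)v^{-2}\,dv.$$

**LEMMA 4.4.** $Y_n/m_n-\log m_n\to_L\mathcal L$.

PROOF. By (2.1), $b_p$ is a multiple of $K(\cdot,p)$ on each orthant with vertex $p$. Let $a$ be the largest multiplier. Every continuous majorant has $h(p)\ge a$, and $aK(\cdot,p)$ is a majorant. Thus $\mathcal E(b_p)=a^2$. Calling $p$ even or odd according to the number of its negative coordinates, we find

$$\mathcal E(b_p)=\begin{cases}1/\lambda(p),&p\text{ even},\\ e^{-2\min_k|p_k|}/\lambda(p),&p\text{ odd}.\end{cases}$$

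The expected number of points with $\lambda(p)<N^{-d}$ is $O(1/N)$, so these may be discarded. The remaining odd points contribute $O(N^{d-2}\log N)=o(m_n)$ in expectation.

For even points, the intensity of $|p|$ at $r$ is

$$ne^{-r}\big\{(2r)^{d-1}/(d-1)!+O(r^{d-2})\big\}.$$

The values $v=1/(m_n\lambda(p))$ therefore form a Poisson process on $(1/m_n,N^d/m_n)$ with intensity $(1+O(N^{-1}\log N))v^{-2}dv$. The error term changes the logarithm of the characteristic function of their sum by $O(N^{-1}\log^2N)$. Since $\int_{1/m_n}^1v^{-1}dv=\log m_n$, the result follows. □

**THEOREM 4.1.** *Let $Z$ be standard normal and independent of $\mathcal L$. Then*

$$\frac{\mathcal E(b)-\kappa_dv_n}{m_n}-\log m_n-\beta_d\ \to_L\ \begin{cases}\mathcal L+2^{-1/2}\sigma_2Z,&d=2,\\ \mathcal L,&d\ge3.\end{cases}\tag{4.6}$$

PROOF. By (4.4) and Lemma 4.3,

$$\mathcal E(b)=\kappa_dv_n+\beta_dm_n+Y_n+\{\mathcal E(\xi_D)-E\,\mathcal E(\xi_D)\}+o_p(m_n).$$

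Apply Theorem 3.1 and Lemma 4.4 to the two independent random terms. The ratio $v_n/m_n^2$ equals $1/2$ for $d=2$ and tends to zero for $d\ge3$. □

## 5. The limit law of the rank statistic.

Let $X_1,X_2,\dots$ be independent with law $P$. Compute the ranks from the first $n$ of them. Let $\Pi$ consist of the first $\nu$, where $\nu$ is an independent Poisson variable with mean $n$. If $F_{nk}$ are the marginal empirical distribution functions, then

$$\tau(x)=(\operatorname{logit}F_{nk}(x_k))_{k\le d}$$

maps $I_n=\prod_k[\min_{i\le n}X_{ik},\max_{i\le n}X_{ik})$ onto $\mathbb G_n$. Put

$$\rho(x)=e^{-(N-|x|_\infty)^+/10},\qquad\bar b(x)=|b(x)|+e^{-t(x)^+/(20d)}.$$

**LEMMA 5.1.** *For each $\varepsilon>0$ there is an $M$ such that, for large $n$, the following hold with probability at least $1-\varepsilon$. The box $I_n$ contains $[-N+M,N-M]^d$, and for all $x\in I_n$,*

$$|\tau(x)-x|\le M\rho(x),\qquad|b^*(\tau(x))-b(x)|\le M\rho(x)\bar b(x).$$

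PROOF. The extremes of each coordinate are $\pm N+O_p(1)$. This gives the first assertion and allows us to assume $I_n\subset[-2N,2N]^d$.

For the uniform empirical distribution function, the supremum of $|\log(F_n(u)/u)|$ over $u$ at or above the sample minimum is $O_p(1)$ (Shorack and Wellner, 1986, Chapter 10). Applying (4.1) with $q=2$ on the intervals $(0,2^j/n]$ also gives

$$\sup_{u\ge1/n}(nu)^{1/10}|F_n(u)/u-1|=O_p(1).$$

These bounds and their reflections prove the assertion about $\tau$. They also show that

$$b^*(\tau(x))=\{1+O_p(1)\rho(x)\}\,n^{-1/2}\sum_{i\le n}\prod_k\{\psi_{x_k}(X_{ik})-\bar\psi_{x_k}\}$$

uniformly on $I_n$, where $\bar\psi_{x_k}$ is the sample mean of the one-dimensional factor.

Expand the product. For each nonempty set of coordinates, $n^{-1/2}$ times the sum of the corresponding products of factors is $O_p(N^{d/2})$ uniformly on $[-2N,2N]^d$, by (3.1) and (4.1) with $q=2$. As $d\ge2$, every term containing a sample mean is $O_p(n^{-1/2}N^C)$. The remaining term differs from $b$ through $|\nu-n|=O_p(n^{1/2})$ observations, hence by $O_p(n^{-1/4}N^{d/2})$. These errors are absorbed because $\rho\bar b\ge n^{-1/5}$ on $[-2N,2N]^d$. □

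We can now prove the main result.

**THEOREM 5.1.** *Let $d\ge2$ be fixed, and let the coordinates of the sample be independent and continuously distributed. Then (4.6) holds with $T_n^2$ in place of $\mathcal E(b)$. In particular, for $d=2$,*

$$\frac{T_n^2-2\kappa_2\log^2n}{2\log n}-\log(2\log n)-\beta_2\ \to_L\ \mathcal L+\frac{\sigma_2}{\sqrt2}Z,$$

*where $\kappa_2,\sigma_2>0$, and $Z$ is standard normal and independent of $\mathcal L$.*

PROOF. By Theorems 2.1 and 4.1, it suffices to show that $\mathcal E(b^*)-\mathcal E(b)=O_p(1)$. Work on the event of Lemma 5.1, and let constants depend on $M$. There $[b^*]_x\le C[\bar b]_x$. For $x\in I_n$, (2.6) gives

$$h_{b^*}(x)\ge b(x)-C\rho(x)^{1/2}[\bar b]_x,\qquad h_b(\tau(x))\ge b^*(\tau(x))-C\rho(x)^{1/2}[\bar b]_x.$$

The first inequality also holds outside $I_n$, where $\rho$ is bounded below and $h_{b^*}\ge0$. Off $\mathbb G_n$ we have $h_b\ge0=b^*$. Thus Lemma 2.2 applies with $\Delta_z=C\rho(z)^{1/2}[\bar b]_z$, and

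$$|\mathcal E(b^*)-\mathcal E(b)|^{1/2}\le C\sum_z[\bar b]_z^{3/4}\Delta(z)^{1/4}.$$

The bounds on $B$ and $S$ in the proof of Lemma 4.2 give $E[\bar b]_z\le Ce^{-ct(z)^+}$. By Hölder's inequality, the right side has expectation at most

$$C\sum_z\exp\{-c(N-|z|_\infty)^+-c(|z|-N)^+\}.$$

If $|z_1|=|z|_\infty$, the two positive parts add up to at least $\max(|N-|z_1||,\sum_{k\ge2}|z_k|)$. The sum is therefore bounded in $n$. □

## 6. Likelihood ratio statistics for total positivity.

Let $d=2$, with the same null hypothesis. For $G\subset\mathbb G_n$, consider the positive probability arrays on $\{1,\dots,n\}^2$ whose local odds ratios are at least one at the cut points in $G$ and equal to one elsewhere. They have the form $n^{-2}e^\vartheta$, where $\operatorname{av}e^\vartheta=1$ and $\vartheta$ is an additive array plus a nonnegative combination of the $a_x$, $x\in G$. Under independence the likelihood is maximized by $\vartheta=0$. Twice the log likelihood ratio is thus

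$$\Lambda_n(G)=2\sup_\vartheta\sum_i\vartheta(R_i).$$

The choice $G=\mathbb G_n$ gives the nonparametric statistic $\Lambda_n$ against TP$_2$. Cutting both variables at the ranks $\lfloor in/k\rfloor$, $1\le i<k$, gives the usual order-restricted statistic $\Lambda_{n,k}$ of the resulting $k\times k$ table.

Call an array $q\ge0$ a *density* if all its row and column averages are one. Give a cell the mass $q/n$, and let $M_q(i,j)$ be the mass of $[1,i]\times[1,j]$. Let $C_n(i,j)$ count the rank vectors in that rectangle. At a cut point $x$, the inequality $M_q\ge C_n$ is equivalent to $n\operatorname{av}(qa_x)\ge\sum_i a_x(R_i)$. If it holds on $G$, then

$$\sum_i\vartheta(R_i)\le n\operatorname{av}(q\vartheta)\le n\operatorname{av}(q\log q).$$

Hence, for every such $q$,

$$\Lambda_n(G)\le n\operatorname{av}\Phi(q),\qquad\Phi(q)=2(q\log q-q+1).\tag{6.1}$$

**THEOREM 6.1.** *Suppose that deterministic sets $G_n\subset\mathbb G_n$ fill $L_nA$, that $L_n\to\infty$, and that $\lambda\ge cL_n^7$ on $G_n$. With $\delta_n=E\,\mathcal E(\xi_{G_n})=\kappa_2\operatorname{vol}(L_nA)+O(L_n)$,*

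$$\frac{\Lambda_n(G_n)-\delta_n}{\sigma_2\operatorname{vol}(L_nA)^{1/2}}\to_LN(0,1).$$

*In particular, if $k\to\infty$ and $k^2\log^7k\le n$, then $\Lambda_{n,k}$ is asymptotically normal with centering $4\kappa_2\log^2k+O(\log k)$ and scale $2\sigma_2\log k$.*

PROOF. Write $G=G_n$, $L=L_n$ and $\mathcal E^*=\mathcal E(b^*1_G)$. Use Lemma 5.1, (4.3), the inequality $\rho\le\lambda^{-1/10}$ and the modulus of continuity of $\xi$. On the event of that lemma, they give

$$\sup_{Q_z\cap G}|b^*-\xi|\le\Delta_z,\qquad\|\Delta_z\|_{L^2}\le C\lambda(z)^{-c}.$$

By (2.5), $|\mathcal E^*-\mathcal E(\xi_G)|$ is bounded on this event by a variable with mean at most $C\sum\lambda(z)^{-c}$, the sum being over cubes that meet $G$. Only $O(L)$ of these cubes share a given value of $|z|$, so the sum is $o(L)$. By Theorem 3.1, $\mathcal E^*$ has the asserted limit law.

Let $\mu$ be the maximizer in (2.3) for $b^*1_G$, and put $f=n^{-1/2}\int a_x\,d\mu$. Then $n\operatorname{av}f^2=\sum_if(R_i)=\mathcal E^*$. Positivity of $K$ gives $\sum_z\mu(Q_z)^2\le C\mathcal E^*$, so $\mu(G)=O_p(L^2)$. Since $|a_x|\le e^{|x|/2}$,

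$$\|f\|_\infty\le\mu(G)\max_G\lambda^{-1/2}=O_p(L^{-3/2}).$$

Take $q=1+f$ in (6.1) for an upper bound, and $\vartheta=f-\log\operatorname{av}e^f$ for a lower bound. Taylor expansion gives

$$\Lambda_n(G)=\mathcal E^*(1+O(\|f\|_\infty))=\mathcal E^*+o_p(L).$$

For the table, take $A=[-1,1]^2$ and $L=\log k$. □

**THEOREM 6.2.** *For every $\eta>0$,*

$$\Lambda_n=2\kappa_2\log^2n+O_p(\log^{1+\eta}n).$$

PROOF. Assume $\eta<1$, and let $G=\mathbb G_n\cap\{\lambda\ge N^7\}$. This set fills the $\ell_1$-ball of radius $N-7\log N$, so Theorem 6.1 gives the lower bound. Let $f,\mu,\mathcal E^*$ be as in its proof. For the upper bound we modify $1+f$ in three steps, until $M_q\ge C_n$ everywhere.

First consider cut points with $\lambda\ge N^\eta$. If $\lambda(z)\ge1$, then $\lambda(y)^{-1/2}\le1/K(z,y)$. By (3.1) and (4.2), every moment of $\sup_{Q_z}|b|$ is then bounded. Together with Lemma 5.1, this shows that with probability tending to one,

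$$|b^*|\le N^{\eta/3}\quad\text{on }\{\lambda\ge N^\eta\}.\tag{6.2}$$

Let $\varphi=N^{\eta/3}\sum\chi(\cdot-z)$, summed over the $O(N\log N)$ cubes meeting $\{N^\eta\le\lambda\le N^7\}$. Let $g$ be the array of averages, over the cells of side $1/n$, of

$$n^{-1/2}\,\partial_u\partial_v\big\{(u(1-u)v(1-v))^{1/2}\varphi(\operatorname{logit}u,\operatorname{logit}v)\big\}.$$

Its line sums vanish, and $n^{1/2}\operatorname{av}(ga_x)=\varphi(x)$ on $\mathbb G_n$. Direct differentiation gives $\|g\|_\infty=O(N^{-\eta/6})$ and $n\operatorname{av}g^2=O(N^{1+\eta})$. By Lemma 2.2 and (6.2),

$$n\operatorname{av}(fg)=\langle h_{b^*1_G},\varphi\rangle=O(N^{1+\eta}).$$

Thus $q_1=1+f+g$ is a density with values in $[1/2,3/2]$, with probability tending to one. It satisfies $M_{q_1}\ge C_n$ on $\{\lambda\ge N^\eta\}$, and

$$n\operatorname{av}\Phi(q_1)=\mathcal E^*+O_p(N^{1+\eta}).$$

The other two steps use *uncrossing*. Suppose that $\pi,\pi'$ are measures of equal mass $m$, with $\pi$ lying above and to the left of $\pi'$. Replace $\pi+\pi'$ by $(\pi_1\otimes\pi_2'+\pi_1'\otimes\pi_2)/m$, where subscripts denote marginals. This preserves the margins and does not decrease $M_q$. Each cut point with $\lambda<N^\eta$ determines a small rectangle at the nearest corner of the table.

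The union of the small upper left rectangles has mass $O(N^{1+\eta})$. Uncross all of this mass with an equal uniform mass on $(n/2,3n/4]\times(n/4,n/2]$. Treat the lower right corner symmetrically. These rectangles now have mass zero, so $M_q\ge C_n$ at their cut points. The density is still nonnegative and bounded by a constant.

A small rectangle at either remaining corner is contained in one with $N^\eta\le\lambda\le CN^\eta$. By (6.2), it holds at most $n_0=\lceil C'N^\eta\rceil$ observations. Uncross the mass in $[1,n_0]\times(n_0,n]$ with the equal mass in $(n_0,n]\times[1,n_0]$. Then replace the block $[1,n_0]^2$ by unit masses on its diagonal. This does not decrease $M_q$, and it ensures $M_q(i,j)\ge\min(i,j,n_0)$. Outside the block the density increases by $O(n_0/n)$. Do the same at the opposite corner.

The final density $q$ satisfies $M_q\ge C_n$ everywhere. The $2n_0$ diagonal cells contribute $O(n_0N)$ to (6.1). On all other cells $q$ is bounded, so $|\Phi(q)-\Phi(q_1)|\le C|q-q_1|$. The total mass moved is $O(N^{1+\eta})$. Hence $\Lambda_n\le\mathcal E^*+O_p(N^{1+\eta})$. □

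## 7. Concluding remarks.

For $d=1$ the classical level probabilities (Barlow et al., 1972) give $\kappa_1=1/2$ and $\sigma_1^2=3/2$. Since $D$ then has length $2\log n$, these values account for the constants $\log n$ and $3\log n$ of Groeneboom and Pyke. No closed forms for $\kappa_d,\sigma_d,\beta_d$ are obtained here when $d\ge2$. The statistics are distribution-free, so their critical values can be simulated.

The stable term matters for testing. Since $P[\mathcal L>x]\sim1/x$, the far upper tail of the limit law is produced by single observations near a corner. The chi-square mixtures that describe fixed tables miss this tail.

Theorem 6.2 does not give the limit law of the unrestricted statistic $\Lambda_n$. An isolated observation contributes about $2\log(1/\lambda)$ to a likelihood ratio, compared with $1/\lambda$ to $T_n^2$. This suggests that the conclusion of Theorem 6.1, with a suitable centering, persists for $G=\mathbb G_n$. That statement is not proved here.
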